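# A short proof of two global error bounds for set-valued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Wang bounded two regularized gap functions of a set-valued variational inequality above and below by multiples of the squared distance to a solution. They assumed strong monotonicity with respect to that solution and suitable restrictions on the parameters. We write the two functions as one inf-sup and derive both theorems from one inequality. Substituting the solution for the outer variable gives the upper bound, and substituting it for the inner variable gives the lower bound. This proof needs no auxiliary lemma, continuity, compactness or convexity. For upper semicontinuous mappings with nonempty compact convex values and a closed convex constraint set in $\mathbb R^n$, we also reprove their unconstrained reformulation theorem and, under the same monotonicity assumption, find the best constants in the bounds.

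*Keywords:* Set-valued variational inequality; Gap function; Moreau–Yosida regularization; Global error bound

## 1. Introduction

In what follows, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $G:\mathbb R^n\to2^{\mathbb R^n}$ is upper semicontinuous with nonempty compact convex values. The set-valued variational inequality asks for

$$x^*\in K\ \text{ and }\ u^*\in G(x^*)\quad\text{with}\quad\langle u^*,y-x^*\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

For single-valued $G$ this is the classical variational inequality.

A gap function turns (1.1) into a minimization problem, and an error bound estimates the distance to a solution by the value of that function. The regularized gap function is due to Auchmuty [1] and Fukushima [2]. Yamashita and Fukushima [3] applied the Moreau–Yosida regularization to it and to a dual gap function, and obtained global error bounds in the single-valued case. Fan and Wang [4] extended these results to (1.1), and Tang and Huang [5] went on to mixed problems in Hilbert spaces. Other error bounds appear in [6] for the regularized gap function, in [7] for set-valued problems, and in [8] for the dual gap function.

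The main results of [4] are its Theorems 4.1 and 4.2. They give two-sided quadratic bounds for two functions $\phi_f$ and $\phi_h$ when $G$ is strongly monotone with respect to a solution. The most direct proof known to us is the one in [4], which adapts [3]. It treats the two functions separately. For each, it shows that an underlying gap function vanishes at the solution, proves a growth lemma for that function, and applies an inequality taken from [3]. For $\phi_f$ it also uses the attainment of two infima.

We replace these two chains of lemmas by one computation. If the two values of $G$ that occur in $\phi_f$ and $\phi_h$ are averaged, both functions become cases of a single inf-sup whose variables range over the same set. The two hypotheses then merge into one inequality, which is used once for each bound. The resulting proof, that of Theorem 4.1 below, depends only on the definitions and can be read first. Corollary 4.1 recovers both theorems of [4] in full.

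The idea of testing at the solution comes from [3,4], and the separate inf-sup expressions for $\phi_f$ and $\phi_h$ are displayed in [4]. The study of gap functions through a saddle function goes back at least to Auchmuty [1] and to Larsson and Patriksson [9]. Our contribution is the averaged function and the single proof it permits.

Section 2 contains the definitions and two standard lemmas. Section 3 introduces the inf-sup and reproves the reformulation theorem [4, Theorem 3.1]. Section 4 proves the error bounds and then determines their best constants.

## 2. Preliminaries

We write

$$\Gamma=\{(z,u):z\in K,\ u\in G(z)\}.$$

For $\alpha>0$ and $\beta\ge0$, the gap functions of [4] are

$$f(z;\alpha)=\inf_{u\in G(z)}\sup_{y\in K}\{\langle u,z-y\rangle-\alpha\|z-y\|^2\},$$

$$h(z;\beta)=\sup_{(y,v)\in\Gamma}\{\langle v,z-y\rangle+\beta\|z-y\|^2\}.$$

For $\lambda>0$, their Moreau–Yosida regularizations on $\mathbb R^n$ are

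$$\phi_f(x;\alpha,\lambda)=\inf_{z\in K}\{f(z;\alpha)+\lambda\|x-z\|^2\},\qquad
\phi_h(x;\beta,\lambda)=\inf_{z\in K}\{h(z;\beta)+\lambda\|x-z\|^2\}.$$

The value $+\infty$ is allowed.

**Definition 2.1.** The mapping $G$ is called

(i) *strongly monotone* with modulus $\mu>0$ if $\langle u-v,z-y\rangle\ge\mu\|z-y\|^2$ whenever $u\in G(z)$ and $v\in G(y)$;

(ii) *pseudomonotone* if $\langle v,z-y\rangle\ge0$ implies $\langle u,z-y\rangle\ge0$ whenever $u\in G(z)$ and $v\in G(y)$;

(iii) *strongly monotone with respect to* a solution $x^*$ of (1.1), with modulus $\mu>0$, if

$$\langle u,z-x^*\rangle\ge\mu\|z-x^*\|^2,\quad\forall(z,u)\in\Gamma;\tag{2.1}$$

(iv) *upper semicontinuous* if $\{z:G(z)\subset V\}$ is open for every open set $V$.

**Remark 2.1.** Property (i) implies (iii) at every solution $x^*$. To see this, take $(y,v)=(x^*,u^*)$ in (i) and add the inequality in (1.1).

The next two lemmas are standard, and are used only in Section 3.

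**Lemma 2.1.** *If $z_k\to x$ and $u_k\in G(z_k)$, then a subsequence of $(u_k)$ converges to a point of $G(x)$.*

**Proof.** Upper semicontinuity, applied to the open $\varepsilon$-neighborhoods of $G(x)$, gives $d(u_k,G(x))\to0$. The claim follows because $G(x)$ is compact. □

We use two textbook facts [10, Corollary 11.4.2 and Section 14]. First, a nonempty compact convex set and a nonempty closed convex set disjoint from it can be strongly separated. Second, a nonempty convex cone $C$ satisfies $C^{**}=\operatorname{cl}C$, where $C^*=\{w:\langle w,d\rangle\ge0,\ \forall d\in C\}$.

**Lemma 2.2.** *Let $x\in K$. If for each $y\in K$ some $w\in G(x)$ satisfies $\langle w,y-x\rangle\ge0$, then $x$ solves (1.1).*

**Proof.** Let $C$ be the convex cone $\{t(y-x):t\ge0,\ y\in K\}$. We must show that $G(x)$ meets $C^*$. The function $\sigma(d)=\max_{w\in G(x)}\langle w,d\rangle$ is continuous and positively homogeneous, so the hypothesis makes it nonnegative on $\operatorname{cl}C$.

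If $G(x)\cap C^*=\emptyset$, separation gives $d$ with $\sigma(d)<\inf_{w\in C^*}\langle w,d\rangle$. A linear function that is bounded below on a cone has infimum $0$ there. Hence $d\in C^{**}=\operatorname{cl}C$ and $\sigma(d)<0$, a contradiction. □

## 3. Gap functions

Fix $\theta\in[0,1]$, $\gamma\in\mathbb R$ and $\lambda>0$. Define

$$B(z,u;y,v)=\langle(1-\theta)u+\theta v,\ z-y\rangle+\gamma\|z-y\|^2\tag{3.1}$$

and, for $x\in\mathbb R^n$,

$$\psi(x)=\inf_{(z,u)\in\Gamma}\ \sup_{(y,v)\in\Gamma}\{B(z,u;y,v)+\lambda\|x-z\|^2\}.\tag{3.2}$$

The variable $v$ drops out when $\theta=0$, and $u$ drops out when $\theta=1$. Since $G$ has nonempty values,

$$\psi=\phi_f(\cdot;\alpha,\lambda)\ \text{ if }(\theta,\gamma)=(0,-\alpha),\qquad
\psi=\phi_h(\cdot;\beta,\lambda)\ \text{ if }(\theta,\gamma)=(1,\beta).\tag{3.3}$$

The following theorem describes the zeros of $\psi$. It is not needed for the error bounds.

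**Theorem 3.1.** (i) *The function $\psi$ is nonnegative on $\mathbb R^n$, and each of its zeros solves (1.1).*

(ii) *A solution $x^*$ of (1.1) is a zero of $\psi$ in each of the following cases:*

- (a) *$\theta=0$ and $\gamma\le0$;*
- (b) *$G$ is pseudomonotone and $\gamma\le0$;*
- (c) *$G$ is strongly monotone with respect to $x^*$ with modulus $\mu>0$, and $\gamma\le\theta\mu$.*

**Proof.** (i) Since $B(z,u;z,u)=0$, we have $\psi\ge0$. If $\psi(x)=0$, there are $(z_k,u_k)\in\Gamma$ with

$$B(z_k,u_k;y,v)+\lambda\|x-z_k\|^2\le1/k,\quad\forall(y,v)\in\Gamma.$$

The choice $(y,v)=(z_k,u_k)$ shows that $z_k\to x$, so $x\in K$. By Lemma 2.1, a subsequence of $(u_k)$ converges to some $u\in G(x)$. Thus $B(x,u;\cdot,\cdot)\le0$ on $\Gamma$.

Given $y\in K$, put $y_k=x+(y-x)/k\in K$ and pick $v_k\in G(y_k)$. The inequality $kB(x,u;y_k,v_k)\le0$ reads

$$\langle(1-\theta)u+\theta v_k,\ y-x\rangle\ge\gamma\|y-x\|^2/k.$$

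By Lemma 2.1, a subsequence of $(v_k)$ converges to some $v\in G(x)$. Then $w=(1-\theta)u+\theta v$ lies in $G(x)$ and satisfies $\langle w,y-x\rangle\ge0$. By Lemma 2.2, $x$ solves (1.1).

(ii) Take $u^*$ as in (1.1). For $(y,v)\in\Gamma$,

$$B(x^*,u^*;y,v)=-(1-\theta)\langle u^*,y-x^*\rangle-\theta\langle v,y-x^*\rangle+\gamma\|y-x^*\|^2.$$

The first term is nonpositive by (1.1). In each of the three cases, the sum of the other two terms is also nonpositive. Hence $\psi(x^*)\le0$, and equality follows from (i). □

**Remark 3.1.** By (3.3), this contains all five parts of [4, Theorem 3.1]. Part (i) gives the nonnegativity of $\phi_f$ and $\phi_h$ and shows that their zeros are solutions. Case (a) gives the converse for $\phi_f$, and case (b) gives it for $\phi_h$ with $\beta=0$. Case (c) and Remark 2.1 give it for $\phi_h$ with $0\le\beta\le\mu$, under either form of strong monotonicity.

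The passage along the segment from $y$ to $x$ is Minty's device [11]. Its set-valued form is well known; see [12, Lemma 2 and Theorem 7], where a minimax theorem plays the role of Lemma 2.2.

## 4. Global error bounds

We now prove the main theorem directly from (3.2).

**Theorem 4.1.** *Let $x^*$ solve (1.1), and let $G$ be strongly monotone with respect to $x^*$ with modulus $\mu>0$. Let $\theta\in[0,1]$, $\lambda>0$ and $\gamma\le\theta\mu$, and suppose that $c:=(1-\theta)\mu+\gamma>0$. Then*

$$\frac{c\lambda}{c+\lambda}\|x-x^*\|^2\le\psi(x)\le\lambda\|x-x^*\|^2,\quad\forall x\in\mathbb R^n.\tag{4.1}$$

**Proof.** Take $u^*$ as in (1.1). A convex combination of (2.1) and (1.1) gives

$$\langle su+(1-s)u^*,\ z-x^*\rangle\ge s\mu\|z-x^*\|^2,\quad\forall(z,u)\in\Gamma,\ s\in[0,1].\tag{4.2}$$

Put $(z,u)=(x^*,u^*)$ in (3.2), and apply (4.2) to $(y,v)$ with $s=\theta$:

$$\psi(x)\le\sup_{y\in K}\{(\gamma-\theta\mu)\|y-x^*\|^2+\lambda\|x-x^*\|^2\}=\lambda\|x-x^*\|^2.\tag{4.3}$$

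Put instead $(y,v)=(x^*,u^*)$, and apply (4.2) with $s=1-\theta$:

$$\psi(x)\ge\inf_{z\in K}\{c\|z-x^*\|^2+\lambda\|x-z\|^2\}\ge\frac{c\lambda}{c+\lambda}\|x-x^*\|^2.\tag{4.4}$$

The last step is the identity $(c+\lambda)(c\|p\|^2+\lambda\|q\|^2)=c\lambda\|p+q\|^2+\|cp-\lambda q\|^2$ with $p=z-x^*$ and $q=x-z$. □

**Corollary 4.1** ([4, Theorems 4.1 and 4.2]). *Let $x^*$ solve (1.1), and let $G$ be strongly monotone with respect to $x^*$ with modulus $\mu>0$. If $0<\alpha<\mu$, $0<\beta\le\mu$ and $\lambda>0$, then for all $x\in\mathbb R^n$,*

$$\tfrac12\min\{\mu-\alpha,\lambda\}\|x-x^*\|^2\le\phi_f(x;\alpha,\lambda)\le\lambda\|x-x^*\|^2,$$

$$\tfrac12\min\{\beta,\lambda\}\|x-x^*\|^2\le\phi_h(x;\beta,\lambda)\le\lambda\|x-x^*\|^2.$$

**Proof.** The two choices in (3.3) give $c=\mu-\alpha$ and $c=\beta$, and $c\lambda/(c+\lambda)\ge\frac12\min\{c,\lambda\}$. □

**Remark 4.1.** No infimum or supremum was assumed to be attained, and no property of $f$ or $h$ was needed. Nor did we use the uniqueness of $x^*$, which is a hypothesis of [4, Theorem 4.1]. The proofs of Theorem 4.1 and Corollary 4.1 hold unchanged for any subset $K$ of a real inner product space and any $G$ with nonempty values, provided that (1.1) and (2.1) hold.

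When $K$ is convex, as in our standing assumptions, the inner variable can also be placed between $z$ and $x^*$. This removes the condition $c>0$ and gives the best constants.

**Theorem 4.2.** *Let $x^*$ solve (1.1), and let $G$ be strongly monotone with respect to $x^*$ with modulus $\mu>0$. Let $\theta\in[0,1]$, $\lambda>0$ and $a:=\theta\mu-\gamma\ge0$, and put*

$$\kappa=\max_{0\le t\le1}(\mu t-at^2)=\begin{cases}\mu-a,&a\le\mu/2,\\ \mu^2/(4a),&a>\mu/2.\end{cases}$$

*Then*

$$\frac{\kappa\lambda}{\kappa+\lambda}\|x-x^*\|^2\le\psi(x)\le\lambda\|x-x^*\|^2,\quad\forall x\in\mathbb R^n.\tag{4.5}$$

*For each such choice of $\mu,\theta,\gamma,\lambda$, there is a problem with $n=1$ for which both constants are attained.*

**Proof.** The upper bound is (4.3), which did not use $c>0$.

For the lower bound, let $(z,u)\in\Gamma$ and $t\in[0,1)$. Put $e=z-x^*$ and $y=z-te\in K$, and pick $v\in G(y)$. Since $y-x^*=(1-t)e$, condition (2.1) gives

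$$\langle u,e\rangle\ge\mu\|e\|^2,\qquad\langle v,e\rangle\ge\mu(1-t)\|e\|^2.$$

Therefore

$$B(z,u;y,v)\ge\big[(1-\theta)\mu t+\theta\mu t(1-t)+\gamma t^2\big]\|e\|^2=(\mu t-at^2)\|e\|^2.$$

Taking the supremum over $t$, we see that (4.4) holds with $\kappa>0$ in place of $c$.

Finally, take $K=[0,\infty)$, $G(z)=\{\mu z\}$ and $x^*=0$. For $z,y\in K$ we have $B=\mu z(z-y)-a(z-y)^2$. This is nonpositive for $y\ge z$, and equals $(\mu t-at^2)z^2$ for $y=(1-t)z$. Its supremum over $y\in K$ is thus $\kappa z^2$, so

$$\psi(x)=\inf_{z\ge0}\{\kappa z^2+\lambda(x-z)^2\}=\begin{cases}\dfrac{\kappa\lambda}{\kappa+\lambda}\,x^2,&x\ge0,\\[2mm] \lambda x^2,&x\le0.\end{cases}$$

Both constants in (4.5) are attained. □

**Remark 4.2.** We have $a=\alpha$ for $\phi_f$ and $a=\mu-\beta$ for $\phi_h$. Hence (4.5) covers every $\alpha>0$ and every $\beta\in[0,\mu]$, including the cases $\alpha\ge\mu$ and $\beta=0$ that Corollary 4.1 excludes. For single-valued strongly monotone problems, related bounds on the gap functions before Moreau–Yosida regularization are in [6,8].
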